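# Adaptive Budget Allocation with Small Influence Probabilities: The Approximation Threshold Is $1-e^{1-e}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adaptive budget allocation problem, an advertiser buys advertising slots sequentially and observes which customers each purchase has influenced. The best known guarantee against the optimal adaptive policy is $1-1/e$, which is also attainable without using any feedback. We study the regime typical of advertising, in which a single advertisement influences a given customer with probability at most a small number $p$, and later slots of a medium are no more effective than earlier ones. We prove that, as $p\to0$, the approximation threshold is exactly $1-e^{1-e}\approx0.8206$. Our policies attain this ratio by discounting customers according to their past unsuccessful exposures. They never exceed the budget, and constantly many rounds of feedback suffice. Neither non-adaptive allocations nor the adaptive greedy policy can beat $1-1/e$ in this regime, and beating $1-e^{1-e}$ is NP-hard for every $p>0$. For media that can be reused freely, we determine the whole trade-off: with $\beta$ times the budget, the optimal ratio is $1-\exp(1-e^\beta)$, instead of the classical $1-e^{-\beta}$.

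## 1 Introduction

Consider an advertiser who can see, while a campaign is running, which customers have already responded. Money that would have been spent on those customers can be redirected to others. How much of this benefit can an efficient algorithm secure?

The standard model for this question is the bipartite influence model of Alon, Gamzu, and Tennenholtz [2012]. Each slot bought from a medium gives an independent chance of influencing each customer of that medium. Alon et al. and Soma et al. [2014] gave $(1-1/e)$-approximation algorithms for allocations fixed in advance. Hatano, Fukunaga, and Kawarabayashi [2016] introduced the adaptive problem and studied greedy policies for it, building on the adaptive submodularity of Golovin and Krause [2011]. To demonstrate the value of adaptivity, they pointed to an example of Asadpour and Nazerzadeh [2016] in which feedback increases the influence by a factor $e/(e-1)$, or about 58%.

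The known approximation ratios, however, certify none of this increase. With unit costs and diminishing returns, the adaptive greedy policy obtains $1-1/e$ of the adaptive optimum [Golovin and Krause, 2011]. A polynomial-time *non-adaptive* algorithm obtains $1-1/e-\varepsilon$ of the same benchmark [Asadpour and Nazerzadeh, 2016]. The factor lost in the analysis is exactly the factor that feedback can gain.

The usual justification for stopping at $1-1/e$ is the hardness of maximum coverage [Feige, 1998]. Those hard instances have advertisements that influence customers with certainty, whereas real advertisements rarely succeed. For fixed allocations this distinction is understood: if every edge has probability $p$, the optimal ratio is $(1-e^{-p})/p$, which tends to one as $p\to0$ [Dudycz *et al.*, 2020; Barman *et al.*, 2021]. For the adaptive problem, small probabilities do not help the existing methods. Both fixed allocations and the adaptive greedy policy remain at $1-1/e$ (Proposition 1). To our knowledge, no better ratio was known, and an approximation scheme for $p\to0$ had not been ruled out.

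### 1.1 Contributions

We determine the approximability of the adaptive problem with small probabilities. Let $p$ be an upper bound on the influence probabilities, and let $k$ be the budget.

- Suppose that media can be reused freely at unit cost. A simple weighted greedy policy achieves a ratio tending to $1-(1+(e-1)p)^{-1/p}$ as $k$ grows. This exceeds $1-1/e$ for every $p<1$. It is about $0.795$ at $p=0.1$ and $0.818$ at $p=0.01$. (see Theorem 1)
- Suppose that media have arbitrary capacities and diminishing returns, and that costs are unit or at most $pk$. A second policy achieves $1-e^{1-e}-O(p^{1/3})$. It always respects the budget, and it reads feedback only $O(p^{-1/3})$ times, whatever the size of the instance. (see Theorem 2 and Corollary 1)
- For every $p>0$ and $\varepsilon>0$, achieving $1-e^{1-e}+\varepsilon$ is NP-hard, even with reusable media and unit costs. (see Theorem 4)

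For reusable media, the bounds also match when the policy may spend $\beta k$ and is compared with the optimum for budget $k$. As $p\to0$ and $k\to\infty$, the optimal ratio is
$$1-\exp(1-e^{\beta}).$$
Thus the budget factor needed to obtain a $1-\delta$ fraction of the optimum is $\ln(1+\ln(1/\delta))$, whereas the adaptive greedy policy needs $\ln(1/\delta)$. For $\delta=0.01$, these factors are about $1.7$ and $4.6$.

Let us explain informally where the constant comes from. Give each customer a hidden geometric threshold, the number of exposures needed to influence that customer. After $y$ unsuccessful exposures, the expected threshold is $y+1/p$. If the optimal policy influences everyone, it must therefore devote $y+1/p$ exposures to this customer in expectation. A policy that imitates it at unit speed has $dy/dt=y+1/p$, so $py=e^t-1$. For small $p$, the customer is still uninfluenced at time $t$ with probability about $\exp(1-e^t)$. Our proofs replace this heuristic by a potential function that works for every instance and requires no knowledge of the optimal policy.

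Several ingredients have precedents. Hidden thresholds appear in scheduling under uncertainty [Crutchfield *et al.*, 2008] and in online matching with stochastic rewards [Mehta and Panigrahi, 2012], where past failures also guide the algorithm. The closest precursor of our doubly exponential bound is the $O(\log\log n)$-approximation of Crutchfield et al. for completing $n$ unreliable jobs. It doubles the effort on surviving jobs and is compared with a scheduler that knows the thresholds. That argument loses constant factors in the budget, so it does not give a ratio above $1-1/e$ at a fixed budget. Optimizing a distorted objective is an idea from deterministic submodular maximization [Filmus and Ward, 2014; Harshaw *et al.*, 2019]. Our reduction uses the multi-prover framework of Feige [1998], in the form used by Dudycz et al. [2020] and Barman et al. [2021]. The new elements are the potential function of Section 3 and a hardness gadget in which the difficulty is to make purchases in the right *order*.

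### 1.2 Organization

Section 2 defines the problem and shows the limits of the existing methods. Section 3 develops the potential function. Section 4 presents the two policies. Section 5 proves the matching hardness result, and Section 6 concludes.

## 2 Budget allocation problem and adaptive policies

### 2.1 Bipartite influence model

Let $V$ be a set of media and $U$ a set of customers. Medium $v$ has slots $(v,1),\dots,(v,b(v))$, which are listed in the input and must be bought in this order. Each slot $s$ has a cost $c_s\ge0$. Buying $s$ influences customer $u$ with probability $q_{su}$, independently over all pairs $(s,u)$. We set $q_{su}=0$ if $u$ is not adjacent to the medium of $s$.

A *policy* buys slots sequentially and observes which customers have been influenced. It may be randomized. Observing trials on customers who are already influenced would add only independent random bits, so we ignore those trials. Let $f_{\rm avg}(\pi)$ be the expected number of customers influenced by a policy $\pi$. Let $\mathrm{OPT}(k)$ be the maximum of $f_{\rm avg}(\pi)$ over policies whose cost never exceeds $k$.

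We call an instance

- *$p$-bounded* if $q_{su}\le p$ for all $s$ and $u$;
- *diminishing* if, along the slots of each medium, the probabilities $q_{su}$ are non-increasing for every $u$ and the costs are non-decreasing;
- *stationary* if all costs are one, all slots of a medium $v$ have the same probabilities $q_{vu}$, and $b(v)$ is at least every budget under consideration.

Stationary instances are diminishing. In diminishing instances, the order of the slots can be ignored.

**Lemma 1.** *In a diminishing instance, a policy that buys distinct slots in an arbitrary order can be efficiently simulated by a policy that respects the order. The simulation does not increase the cost or the number of rounds of feedback, and does not decrease $f_{\rm avg}$.*

*Proof.* Give each customer $u$ an independent uniform number $\theta_u\in(0,1)$. Declare $u$ influenced once the product of $1-q_{su}$ over the bought slots falls below $\theta_u$. This reproduces the distribution of the process for any policy.

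Whenever the given policy requests a slot of $v$, buy the first unbought slot of $v$. At all times, the real cost is at most the requested cost. Likewise, each customer's product over the real slots is at most its product over the requested slots. So a customer who is uninfluenced in reality is uninfluenced in the simulation.

When $u$ is found to be influenced in reality, $\theta_u$ is conditionally uniform between the last two observed values of the real product. The simulator draws it from this distribution, and can then determine when the requested slots influence $u$. Hence it supplies correctly distributed feedback. □

### 2.2 Limits of the existing methods

The *adaptive greedy policy* always buys a slot that maximizes the expected number of newly influenced customers. The first example below is essentially that of Asadpour and Nazerzadeh [2016].

**Proposition 1.** *Fix $p\in(0,1]$ and $\beta,\varepsilon>0$. There is a $p$-bounded stationary instance in which every non-adaptive allocation of cost at most $\beta k$ has value at most $(1-e^{-\beta}+\varepsilon)\mathrm{OPT}(k)$. There is also such an instance for the adaptive greedy policy with budget $\beta k$.*

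*Proof.* Let $q$ be small with $1/q$ an integer, let $k=n/q$, and let $n\to\infty$.

For the first claim, take $n$ media, each reaching its own customer with probability $q$. Always targeting an uninfluenced customer yields $E[\min\{n,\mathrm{Bin}(k,q)\}]=n-o(n)$. By concavity, a fixed allocation yields at most $n(1-(1-q)^{\beta/q})$, which tends to $n(1-e^{-\beta})$ as $q\to0$.

For the second claim, take $m$ classes of $n$ customers, with $q\le p/(m+1)$. For every choice of one customer per class, create a medium that reaches each chosen customer with probability $q$. These media give $\mathrm{OPT}(k)=mn-o(n)$ as above. In addition, give each customer of class $i$ a private medium with probability $(m-i+2)q$.

If $i$ is the first class with an uninfluenced customer, every shared medium gains at most $(m-i+1)q$. So the greedy policy finishes the classes in order through private media, spending $(1+o(1))k/(m-i+2)$ on class $i$ with high probability. It finishes $i$ classes only if $\ln\frac{m+2}{m-i+2}\le\beta+o(1)$. It therefore influences at most a $1-e^{-\beta}+3/m+o(1)$ fraction of the customers. □

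**Remark 1.** Small probabilities alone do not permit a ratio above $1-1/e$. Take a maximum coverage instance in which $k_0$ sets are to be chosen, and let $n=\lceil p^{-1}\ln(1/\varepsilon)\rceil$. Represent each set by a medium with $k_0n+1$ useless slots followed by $n$ slots of probability $p$, all of unit cost. A budget that buys exactly $k_0$ whole media reaches the useful slots of at most $k_0$ media, so the hardness result of Feige [1998] applies. This is why we assume diminishing returns.

**Remark 2.** Theorem 3 of Hatano et al. [2016] states a ratio of $1-1/e$ without assuming diminishing returns. We do not use it, and in that generality it fails. Take many media, each with $b$ unit-cost slots and a private customer who is influenced within $i$ slots with probability $(i/b)^{1+\varepsilon}$. Their policy buys whole media and pays $b$ per customer. Stopping at the first success costs about $b/2$ per customer when $b$ is large and $\varepsilon$ is small.

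## 3 Hidden thresholds and a potential function

In this section the instance is $p$-bounded, and distinct slots may be bought in any order. We write $\mathrm{OPT}=\mathrm{OPT}(k)$.

### 3.1 Exposures and thresholds

Let $r_{su}=q_{su}/p\in[0,1]$. Give the customers independent thresholds $N_u$ with $\Pr[N_u=i]=p(1-p)^{i-1}$ for $i\ge1$, and write $N=(N_u)_{u\in U}$. When slot $s$ is bought, it *exposes* each uninfluenced customer $u$ with probability $r_{su}$, using an independent coin. Customer $u$ is influenced by the $N_u$-th exposure. Let $y_u$ be the number of exposures of $u$ so far, and let $A$ be the set of uninfluenced customers.

The history $\mathcal H$ of a run consists of its random choices, purchases, exposures, and influenced customers. For $u\in A$, it reveals only that $N_u>y_u$. So $N_u-y_u$ is geometric with parameter $p$ given $\mathcal H$. Each exposure therefore succeeds with conditional probability $p$, and the process has the same distribution as the original model. It also follows that, for every policy,
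$$\Pr[u\text{ is influenced}]=p\,E[y_u].\tag{1}$$

Exposures are not observed in the original model, but a policy can generate them. After slot $s$ fails to influence $u$, it increases $y_u$ with probability
$$\frac{r_{su}-q_{su}}{1-q_{su}}.\tag{2}$$
Success, unsuccessful exposure, and no exposure then have probabilities $pr_{su}$, $(1-p)r_{su}$, and $1-r_{su}$, as required. Thus our policies may use $y_u$ for $u\in A$.

We couple our policy with an optimal policy $\pi^\star$ by giving both the same thresholds and independent coins. Define the following functions of $N$:
$$x^\star_s=\Pr[\pi^\star\text{ buys }s\mid N],\qquad z_{su}=\Pr[s\text{ exposes }u\text{ under }\pi^\star\mid N],\qquad Z_u=\sum_s z_{su}.$$

**Lemma 2.** *For every $N$, we have $z_{su}\le r_{su}x^\star_s$, $\sum_sc_sx^\star_s\le k$, and $Z_u\le N_u$. Moreover,*
$$p\sum_uE[Z_u]=\mathrm{OPT}\qquad\text{and}\qquad p^2\sum_uE[Z_u^2]\le2\,\mathrm{OPT}.$$

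*Proof.* Given $N$, the coin for $(s,u)$ is independent of the decision to buy $s$. This proves the first inequality, and the second is the budget constraint.

Let $Y$ be the final number of exposures of $u$ under $\pi^\star$. Then $Y\le N_u$ and $Z_u=E[Y\mid N]$. This proves $Z_u\le N_u$, and (1) gives the equality.

Each exposure succeeds with probability $p$, so $\Pr[Y\ge i+1]\le(1-p)\Pr[Y\ge i]$ for $i\ge1$. Hence
$$E[Z_u^2]\le E[Y^2]\le2\sum_{i\ge1}\sum_{j\ge i}\Pr[Y\ge j]\le\frac2pE[Y]=\frac2pE[Z_u].\qquad\square$$

### 3.2 The potential function

For a *discount factor* $\sigma\in(0,1]$, define
$$w_\sigma(y)=\int_\sigma^1t^{\,y+1/p-1}\,dt=\frac{1-\sigma^{y+1/p}}{y+1/p}.$$
The integral shows that $w_\sigma$ is non-negative and non-increasing in $y$. The potential of the current state of our policy is
$$\Phi_\sigma=|U\setminus A|+\sum_{u\in A}Z_u\,w_\sigma(y_u).$$
It depends on the hidden thresholds and is used only in the analysis. The policy uses the quantities
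$$\mu=1-(1-p)\sigma,\qquad W_u=\begin{cases}\sigma^{y_u+1/p}&u\in A,\\0&u\notin A.\end{cases}$$

The next lemma is the key step. Although $Z_u$ depends on all the thresholds in an unknown way, the increase of the potential has a lower bound that the policy can compute.

**Lemma 3.** *Let $X$ be a set of unbought slots determined by the history $\mathcal H$. Given $\mathcal H$, buying $X$ increases $\Phi_\sigma$ in expectation by at least*
$$G(X)=\sum_uW_u\Bigl(1-\prod_{s\in X}(1-\mu r_{su})\Bigr).$$

*Proof.* Fix $u\in A$, and write $y=y_u$ and $w=w_\sigma$. Flip the exposure coins of $u$ for all $s\in X$, and let $n$ be the number of heads. Given $\mathcal H$, this number is independent of $N$. The contribution of $u$ to the potential changes by
$$\mathbf 1[N_u\le y+n]\bigl(1-Z_uw(y)\bigr)+\mathbf 1[N_u>y+n]\,Z_u\bigl(w(y+n)-w(y)\bigr).$$
The coefficient of $Z_u$ is non-positive in both terms. So replacing $Z_u$ by $N_u$ gives a lower bound.

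By memorylessness, $E[N_u\mid\mathcal H]=y+1/p$. The event $N_u>y+n$ has conditional probability $(1-p)^n$, and on that event $N_u$ has mean $y+n+1/p$. Given $\mathcal H$ and $n$, the lower bound thus has expectation
$$1-(1-p)^n+(1-p)^n\Bigl(y+n+\frac1p\Bigr)w(y+n)-\Bigl(y+\frac1p\Bigr)w(y).$$
By the definition of $w$, this equals
$$\sigma^{y+1/p}\bigl(1-((1-p)\sigma)^n\bigr)=W_u\bigl(1-(1-\mu)^n\bigr).$$
Finally, $E[(1-\mu)^n\mid\mathcal H]=\prod_{s\in X}(1-\mu r_{su})$. Summing over $u$ proves the lemma. □

Our policies raise the discount factor gradually to one. For positive integers $T$ and $J$, let
$$\lambda_j=p\Bigl(1+\frac1T\Bigr)^{J-j},\qquad\sigma_j=\frac1{1-p+\lambda_j}\qquad(j=0,\dots,J).\tag{3}$$
Consider a policy that buys a set $X_j$ in round $j=1,\dots,J$. In round $j$, evaluate $\mu$, $W_u$, and $G$ with $\sigma=\sigma_j$ and the state at the start of the round. Denote this function $G$ by $G_j$, and put
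$$\Lambda_j=\frac\mu T\sum_uZ_uW_u.$$

**Lemma 4.** *Every such policy $\pi$ satisfies*
$$f_{\rm avg}(\pi)\ge\bigl(1-\sigma_0^{1/p}\bigr)\mathrm{OPT}+\sum_{j=1}^JE\bigl[G_j(X_j)-\Lambda_j\bigr].$$

*Proof.* Initially $\Phi_{\sigma_0}=p(1-\sigma_0^{1/p})\sum_uZ_u$, whose expectation is $(1-\sigma_0^{1/p})\mathrm{OPT}$ by Lemma 2. Since $\sigma_J=1$ and $w_1=0$, the final potential is the number of influenced customers.

In round $j$, first raise the discount factor from $\sigma_{j-1}$ to $\sigma_j$. We have $\mu=\lambda_j\sigma_j$, and so
$$\sigma_j-\sigma_{j-1}=\sigma_j\sigma_{j-1}\lambda_j/T\le\sigma_j\mu/T.$$
The integrand defining $w_\sigma$ is non-decreasing in $t$. Hence
$$w_{\sigma_{j-1}}(y)-w_{\sigma_j}(y)\le(\sigma_j-\sigma_{j-1})\,\sigma_j^{y+1/p-1}\le\frac\mu T\,\sigma_j^{y+1/p}.$$
The potential therefore drops by at most $\Lambda_j$. Then buy $X_j$ and apply Lemma 3. Summing over the rounds gives the claim. □

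## 4 Discounted policies

By Lemma 4, it suffices to make $G_j(X_j)$ pay for $\Lambda_j$. We give two policies that do so. In the terminology of Hatano et al. [2016], the first is *sensitive*, since it reads feedback after every slot. The second is *insensitive*, since it buys large batches without looking at the feedback.

### 4.1 A sensitive policy for stationary instances

---
**Policy 1** Discounted Greedy Policy

**Input:** a $p$-bounded stationary instance and positive integers $k,K$

1. Set $A\leftarrow U$ and $y_u\leftarrow0$ for all $u$. Define $\sigma_j$ by (3) with $T=k$ and $J=K$.
2. For $j=1,\dots,K$:
   - Buy one slot of a medium $v$ that maximizes $\sum_{u\in A}q_{vu}\,\sigma_j^{\,y_u}$.
   - Remove the influenced customers from $A$, and update the remaining $y_u$ by (2).

---

**Theorem 1.** *Policy 1 buys $K$ slots, and its expected number of influenced customers is at least*
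$$\Bigl(1-\bigl(1-p+p(1+1/k)^K\bigr)^{-1/p}\Bigr)\mathrm{OPT}(k).$$

*Proof.* Every medium is available in every round, so $G_j(X_j)=\mu\max_s\sum_ur_{su}W_u$. By Lemma 2,
$$\sum_uZ_uW_u\le\sum_sx^\star_s\sum_ur_{su}W_u\le k\max_s\sum_ur_{su}W_u.$$
Since $T=k$, we have $G_j(X_j)\ge\Lambda_j$ in every run. Lemma 4 completes the proof. □

If $k\to\infty$ with $K/k\to\beta$, the ratio tends to $1-(1+p(e^\beta-1))^{-1/p}$. As $p\to0$, this tends to $1-\exp(1-e^\beta)$. For $\beta=1$ and any $p\in(0,1)$, it exceeds $1-1/e$, because $1+p(e-1)>e^p$.

### 4.2 An insensitive policy for diminishing instances

When capacities are limited or slots differ, the proof of Theorem 1 fails because the slots used by $\pi^\star$ may already have been bought. We avoid this by reserving a random part of the slots for each round. By Lemma 1, the policy may buy slots in any order.

---
**Policy 2** Discounted Batch Policy

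**Input:** a $p$-bounded diminishing instance with $p\le1/8$, and a budget $k$ with $c_s\le pk$ for all $s$

1. Set $T=J=\lceil p^{-1/3}\rceil$ and $B=k/T-pk$. Set $A\leftarrow U$ and $y_u\leftarrow0$ for all $u$.
2. Put each slot into one of $S_1,\dots,S_T$, independently and uniformly.
3. For $j=1,\dots,T$, with $\mu$ and $W_u$ evaluated at $\sigma_j$:
   - Over $x\in[0,1]^{S_j}$ with $\sum_sc_sx_s\le B$, maximize within a factor $1-1/T$ the concave function
   $$H(x)=\sum_uW_u\Bigl(1-\exp\Bigl(-\mu\sum_{s\in S_j}r_{su}x_s\Bigr)\Bigr).$$
   - Round $x$ to a set $X_j\subseteq S_j$ of cost at most $k/T$ with $G_j(X_j)\ge H(x)$.
   - Buy $X_j$. Update $A$, and apply (2) for each $s\in X_j$ and $u\in A$.

---

The concave program can be solved to the required accuracy in polynomial time. The rounding step is pipage rounding [Ageev and Sviridenko, 2004], which works as follows. The multilinear extension of $G_j$ is
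$$\widehat G(x)=\sum_uW_u\Bigl(1-\prod_{s\in S_j}(1-\mu r_{su}x_s)\Bigr)\ge H(x).$$
It is monotone and has non-positive mixed second derivatives. First raise all coordinates of zero cost to one. While two coordinates are fractional, increase one and decrease the other so as to preserve the cost. The function $\widehat G$ is convex along this line, so we can move to an endpoint without decreasing it. Finally, round up the last fractional coordinate, if there is one. The cost is at most $B+pk=k/T$.

**Theorem 2.** *Policy 2 never spends more than $k$, and its expected number of influenced customers is at least $\bigl(1-e^{1-e}-O(p^{1/3})\bigr)\mathrm{OPT}(k)$. The hidden constant is absolute.*

*Proof.* Each of the $T$ rounds costs at most $k/T$. Note that $pT\le1/2$, so $B\ge k/(2T)$. In every round, $0\le W_u\le1$ and $\mu=\lambda_j\sigma_j\le ep$.

Fix a round $j$, and let $\mathcal H$ be the history before it, including the partition. Define
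$$C=\sum_{s\in S_j}c_sx^\star_s,\qquad\tau=\min\{1,B/C\},\qquad Z'_u=\sum_{s\in S_j}z_{su},\qquad D_u=Z'_u-Z_u/T,$$
with $\tau=1$ if $C=0$. The partition is independent of $N$, and $z_{su}\le1$. Therefore
$$E[D_u\mid N]=0,\qquad E[D_u^2\mid N]\le Z_u/T.\tag{4}$$

The vector $\bar x_s=E[\tau x^\star_s\mid\mathcal H]$, for $s\in S_j$, is feasible for the concave program. By Lemma 2, $\sum_{s\in S_j}r_{su}\bar x_s\ge E[\tau Z'_u\mid\mathcal H]$. The function $1-e^{-a}$ is increasing and is at least $a-a^2/2$ for $a\ge0$. Together with Jensen's inequality, this gives
$$E[\max H]\ge\mu\sum_uE[W_u\tau Z'_u]-\frac{\mu^2}2\sum_uE[(Z'_u)^2]\ge E[\Lambda_j]-\epsilon_1-\epsilon_2-\epsilon_3,\tag{5}$$
where
$$\epsilon_1=\frac{\mu^2}2\sum_uE[(Z'_u)^2],\qquad\epsilon_2=\mu\sum_uE[(1-\tau)Z'_u],\qquad\epsilon_3=\mu\Bigl|\sum_uE[W_uD_u]\Bigr|.$$

*The first error.* By (4) and Lemma 2,
$$\epsilon_1\le\frac{e^2p^2}2\sum_u\Bigl(\frac{E[Z_u^2]}{T^2}+\frac{E[Z_u]}T\Bigr)\le\frac{e^2}2\Bigl(\frac2{T^2}+\frac pT\Bigr)\mathrm{OPT}.$$

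*The second error.* Condition on $N$ and on $s\in S_j$ for one slot $s$. Then $C$ has mean at most $k/T+pk=B+2pk$ and variance at most $pk^2/T$. Since $1-\tau\le\max\{C-B,0\}/B$,
$$E[1-\tau\mid N,\ s\in S_j]\le\frac{2T}k\Bigl(2pk+k\sqrt{p/T}\Bigr)\le6\sqrt{pT}.$$
Multiplying by $\mu z_{su}/T$, summing over $s$ and $u$, and taking expectations gives $\epsilon_2\le6e\sqrt{p/T}\,\mathrm{OPT}$.

*The third error.* The weights $W_u$ depend on the partition, so this term need not vanish. Let $W^0=\sigma_j^{1/p}$, which is a constant. By (4), $E[W_uD_u]=E[(W_u-W^0)D_u]$.

We have $0\le W^0-W_u\le1$ and $1-\sigma_j=\sigma_j(\lambda_j-p)\le(e-1)p$. Hence
$$(W^0-W_u)^2\le W^0-W_u\le\mathbf 1[u\notin A]+(e-1)p\,y_u.$$
By (1), the sum of the expectations of the right-hand side is $e\,E[|U\setminus A|]$. This is at most $e\,\mathrm{OPT}$, by Lemma 1 and the feasibility of the policy. The Cauchy–Schwarz inequality, (4), and Lemma 2 now give
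$$\epsilon_3\le ep\,\sqrt{e\,\mathrm{OPT}}\,\sqrt{\frac{\mathrm{OPT}}{pT}}=e^{3/2}\sqrt{p/T}\,\mathrm{OPT}.$$

We have $G_j(X_j)\ge(1-1/T)\max H$ and $E[\Lambda_j]\le e\,\mathrm{OPT}/T$. Thus (5) implies
$$E[G_j(X_j)-\Lambda_j]\ge-O\bigl(T^{-2}+\sqrt{p/T}\bigr)\mathrm{OPT}.$$
Over the $T$ rounds, the total loss is $O(1/T+\sqrt{pT})\,\mathrm{OPT}=O(p^{1/3})\,\mathrm{OPT}$. Finally,
$$\sigma_0^{1/p}=\Bigl(1+p\bigl((1+1/T)^T-1\bigr)\Bigr)^{-1/p}=e^{1-e}+O(p+1/T).$$
The theorem follows from Lemma 4. □

For unit costs, as in the original model of Alon et al. [2012], no assumption on the budget is needed.

**Corollary 1.** *On $p$-bounded diminishing instances with unit costs and any integer budget $k$, a polynomial-time policy achieves the ratio $1-e^{1-e}-O(p^{1/3})$ with $O(p^{-1/3})$ rounds of feedback.*

*Proof.* We may assume $p\le1/24$. If $k\ge1/(3p)$, apply Theorem 2 with $3p$ in place of $p$.

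Otherwise, use Lemma 1 to buy a set $X$ of at most $k$ slots that maximizes $\sum_ua_u$, where $a_u=\sum_{s\in X}q_{su}$. Any purchase $s$ has conditional expected gain at most $\sum_uq_{su}$, so $\mathrm{OPT}\le\sum_ua_u$. Since $a_u\le pk<1/3$, the value of $X$ is at least $\sum_u(1-e^{-a_u})\ge\frac56\sum_ua_u$. This suffices because $5/6>1-e^{1-e}$. □

**Remark 3.** The parameter $p$ is only an upper bound. Taking $p=\Theta(\varepsilon^3)$ gives the ratio $1-e^{1-e}-\varepsilon$ with $O(1/\varepsilon)$ rounds, however much smaller the actual probabilities are.

## 5 Hardness of approximation

We now show that $1-\exp(1-e^\beta)$ cannot be improved. We reduce from Label Cover. An instance consists of a bipartite graph $(P,Q;F)$, an alphabet $\Sigma$, and a map $\psi_f\colon\Sigma\to\Sigma$ for each edge $f$. A labeling of the vertices *satisfies* $f$ if $\psi_f$ maps the label of its endpoint in $P$ to the label of its endpoint in $Q$. We denote the endpoint in $P$ by $a(f)$.

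**Theorem 3** ([Arora *et al.*, 1998; Raz, 1998; Feige, 1998])**.** *For every $\delta>0$, it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $\delta$ fraction. This holds for graphs that are regular on each side, with degrees and alphabet size bounded in terms of $\delta$.*

### 5.1 Construction

The gadget is a group of $n$ customers. A purchase of *level* $d$ lets the advertiser select $d$ members of the group and influences each with probability $1/d$. If levels arrive in the order $n,n-1,\dots$, each purchase influences about one new customer, and almost nothing is wasted. If levels arrive at random, purchases of high level are partly wasted on a depleted group. In our construction, arranging the good order requires solving Label Cover.

Let $d_0=\lceil1/p\rceil$, and let $m>n>d_0$ be constants to be chosen later.

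**Customers.** A *star* is a tuple $\gamma=(f_1,\dots,f_m)$ of edges with a common endpoint in $Q$, with repetitions allowed. For each star $\gamma$ and each function $h\colon\Sigma\to\{1,\dots,m\}$, create a group $(\gamma,h)$ of $n$ customers.

**Actions.** An *action* is a triple $(i,a,\ell)\in\{1,\dots,m\}\times P\times\Sigma$, and $i$ is its *layer*. It *meets* the star $\gamma$ if $a(f_i)=a$. In that case, its *label at $\gamma$* is $\ell'=\psi_{f_i}(\ell)$. For a group $(\gamma,h)$, let $j\in\{0,\dots,m-1\}$ be the residue of $i-h(\ell')$ modulo $m$. The action has *level* $n-j$ in this group if $n-j>d_0$, and otherwise it *skips* the group. It also skips all groups of stars that it does not meet.

**Media.** A medium consists of an action and a choice of subsets. In each group where the action has a level $d$, exactly $d$ customers are chosen. Each slot of the medium influences each of these customers with probability $1/d<p$. All costs are one, the budget is $k=m|P|$, and every medium has $\lceil\max\{1,\beta\}k\rceil$ slots.

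Each action meets a constant number of stars, so the construction has polynomial size. The instance is $p$-bounded and stationary.

We use one estimate in both directions of the reduction. Fix a policy and a group, and let $\nu_t$ be the number of uninfluenced customers in the group after $t$ purchases. Given the past and the chosen medium, the drop $\nu_{t-1}-\nu_t$ is binomial, so its variance is at most its mean. Let $M_t$ be the sum of the first $t$ drops minus their conditional means. This is a martingale, and the drops sum to at most $n$. With Doob's inequality, we obtain
$$E[M_t^2]\le n,\qquad E\bigl[\max_t|M_t|\bigr]\le2\sqrt n.\tag{6}$$

### 5.2 Satisfiable instances

**Lemma 5.** *If some labeling satisfies all edges, then*
$$\mathrm{OPT}(k)\ge\Bigl(1-\frac nm\Bigr)\Bigl(1-\frac{d_0+\sqrt n\ln n}n\Bigr)|U|.$$

*Proof.* Let $\ell(a)$ be the label of $a\in P$. For $i=1,\dots,m$ in turn, and for every $a\in P$, buy a medium with action $(i,a,\ell(a))$. Choose its subsets to contain as many uninfluenced customers as possible. This costs $k$.

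Each star is met once in each layer, always with the same label $\ell'$. A group with $h(\ell')\le m-n$ receives exactly the levels $n,n-1,\dots,d_0+1$, in this order. Such groups form a $1-n/m$ fraction of all groups.

In such a group, let $\nu$ and $M$ denote the values just before level $d$. The conditional mean of the next drop is $\min\{\nu/d,1\}$. Each of the $n-d$ earlier levels had conditional mean at most one, so $\nu\ge d-M$. By (6), the expected drop at level $d$ is at least $1-\sqrt n/d$. Summing over $d$ gives at least $n-d_0-\sqrt n\ln n$. □

### 5.3 Unsatisfiable instances

We first remove the effect of adaptivity. Given a sequence of actions, define the *fluid count* $\bar\nu_t$ of a group as follows. It starts at $n$. An action of level $d$ applies the map
$$\varphi_d(\nu)=\nu-\min\{\nu/d,1\},$$
and an action that skips the group applies the identity. These maps are non-decreasing and 1-Lipschitz, and they send $\nu\ge0$ into $[0,\nu]$.

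**Lemma 6.** *For any policy and any group, the final counts satisfy $E[\nu]\ge E[\bar\nu]-4\sqrt n$, where $\bar\nu$ is computed from the random sequence of actions chosen by the policy.*

*Proof.* Let $\varphi$ be the map of the $t$-th action. Whatever subset is chosen, the conditional mean of the drop is at most $\nu_{t-1}-\varphi(\nu_{t-1})$. Hence $\nu_t\ge\varphi(\nu_{t-1})-(M_t-M_{t-1})$, and so
$$\bar\nu_t-\nu_t\le\max\{\bar\nu_{t-1}-\nu_{t-1},0\}+M_t-M_{t-1}.$$
By induction, $\bar\nu_t-\nu_t\le M_t-\min_{0\le t'\le t}M_{t'}\le2\max_{t'}|M_{t'}|$. Now apply (6). □

It remains to bound the fluid counts for every fixed sequence of at most $\beta k$ actions. Fix such a sequence. Let $t_\gamma$ be the number of its actions that meet $\gamma$, counted with multiplicity. In a uniformly random star, each $a(f_i)$ is uniform in $P$, so
$$E_\gamma[t_\gamma]\le\beta m.\tag{7}$$
Call a star *scattered* if no two actions of different layers that meet it have the same label at it.

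**Lemma 7.** *If every labeling satisfies at most a $\delta$ fraction of the edges, then for every $\Theta>0$ the fraction of stars that are not scattered is at most $\beta m/\Theta+m^2\Theta^2\delta$.*

*Proof.* By (7), at most a $\beta m/\Theta$ fraction of the stars have $t_\gamma>\Theta$. Let $L(i,a)$ be the set of labels $\ell$ such that $(i,a,\ell)$ occurs in the sequence.

Fix layers $i\ne i'$. For a random star, consider the event that $L(i,a(f_i))$ and $L(i',a(f_{i'}))$ both have size at most $\Theta$, and that their images under $\psi_{f_i}$ and $\psi_{f_{i'}}$ intersect. Every non-scattered star with $t_\gamma\le\Theta$ satisfies this event for some pair of layers.

Construct a random labeling as follows, using an arbitrary label whenever a list is empty. Each $a\in P$ takes a uniform label from $L(i,a)$. Independently, each vertex of $Q$ picks a uniform incident edge $f'$ and a uniform $\ell\in L(i',a(f'))$, and takes the label $\psi_{f'}(\ell)$.

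A uniform edge $f$, together with the edge $f'$ picked by its endpoint in $Q$, is distributed as $(f_i,f_{i'})$. Given the event above, $f$ is satisfied with probability at least $\Theta^{-2}$. So the event has probability at most $\Theta^2\delta$. A union bound over the pairs of layers finishes the proof. □

Let $R(x)=\exp(1-e^x)$, $\Gamma(\rho)=\rho(1+\ln(1/\rho))$, and $\eta=1/(m-n)$. The function $\Gamma$ increases from $0$ to $1$ on $[0,1]$. For $x\ge0$, direct differentiation gives
$$R'(x)=-\Gamma(R(x)),\qquad0\le R''(x)=(e^{2x}-e^x)R(x)\le2.\tag{8}$$

**Lemma 8.** *If $\gamma$ is scattered, then the final value of $\bar\nu/n$, averaged over the groups of $\gamma$, is at least $R(t_\gamma\eta)-\eta-t_\gamma\eta^2$.*

*Proof.* Consider only the actions that meet $\gamma$. Choose $h$ uniformly, let $\bar\nu_t$ be the fluid count of $(\gamma,h)$ after $t$ of these actions, and let $\rho_t=E[\bar\nu_t]/n$.

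Let $\ell'$ be the label at $\gamma$ of action $t+1$. Its level depends only on $h(\ell')$, and each possible level has probability $1/m$. Since $\gamma$ is scattered, all earlier actions with label $\ell'$ are in the same layer as this action. In particular, they all skip the group whenever it does.

Let $\nu^\circ$ be the fluid count obtained from the first $t$ actions by deleting those with label $\ell'$. It is independent of $h(\ell')$. By monotonicity of the maps, $\bar\nu_t\le\nu^\circ$. Equality holds when action $t+1$ skips the group, which has probability at least $1-n/m$. Therefore $E[\nu^\circ]\le m\eta\cdot n\rho_t$.

By Jensen's inequality and $m\eta\ge1$,
$$n(\rho_t-\rho_{t+1})\le\frac1m\sum_{d=1}^nE\Bigl[\min\Bigl\{\frac{\nu^\circ}d,1\Bigr\}\Bigr]\le\eta\sum_{d=1}^n\min\Bigl\{\frac{n\rho_t}d,1\Bigr\}\le\eta\int_0^n\min\Bigl\{\frac{n\rho_t}x,1\Bigr\}dx.$$
The integral equals $n\Gamma(\rho_t)$, so $\rho_{t+1}\ge\rho_t-\eta\Gamma(\rho_t)$. On the other hand, (8) gives
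$$R((t+1)\eta)\le R(t\eta)-\eta\Gamma(R(t\eta))+\eta^2.$$

Let $\Delta_t=R(t\eta)-\rho_t$, so that $\Delta_0=0$. If $\Delta_t\ge0$, the monotonicity of $\Gamma$ gives $\Delta_{t+1}\le\Delta_t+\eta^2$. If $\Delta_t<0$, then $\Delta_{t+1}\le\eta$, because $R$ is decreasing and $\Gamma\le1$. By induction, $\Delta_t\le\eta+t\eta^2$. □

**Theorem 4.** *Fix $p\in(0,1]$ and $\beta,\varepsilon>0$ with $2\varepsilon<\exp(1-e^\beta)$. Given a $p$-bounded stationary instance and a budget $k$, it is NP-hard to distinguish between*
$$\mathrm{OPT}(k)\ge(1-\varepsilon)|U|\qquad\text{and}\qquad\mathrm{OPT}(\beta k)\le\bigl(1-\exp(1-e^\beta)+\varepsilon\bigr)|U|.$$
*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy with budget $\beta k$ guarantees $\alpha\,\mathrm{OPT}(k)$ on these instances for a constant $\alpha>1-\exp(1-e^\beta)$.*

*Proof.* Suppose that every labeling satisfies at most a $\delta$ fraction of the edges. The function $R$ is convex, decreasing, and at most one. So (7) and Lemmas 7 and 8 show that, for every sequence of at most $\beta k$ actions, the average of $\bar\nu/n$ over all groups is at least
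$$R(\beta m\eta)-\eta-\beta m\eta^2-\frac{\beta m}\Theta-m^2\Theta^2\delta.$$
By Lemma 6, under any policy with budget $\beta k$, the expected fraction of uninfluenced customers is at least this quantity minus $4/\sqrt n$.

Choose $n$ large, then $m$ large, then $\Theta$ large, and finally $\delta$ small. Since $m\eta\to1$ as $m\to\infty$, the uninfluenced fraction becomes at least $R(\beta)-\varepsilon$. With the same choices, Lemma 5 gives $\mathrm{OPT}(k)\ge(1-\varepsilon)|U|$ for satisfiable instances. The first claim follows from Theorem 3.

For the second claim, take $\varepsilon$ small enough that $\alpha(1-\varepsilon)>1-R(\beta)+\varepsilon$. The expected fraction of customers influenced by the assumed policy then differs by a constant between the two cases. Repeated simulation of the policy distinguishes them with bounded error. □

Corollary 1 and Theorem 4 together determine the threshold.

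**Corollary 2.** *Let $\alpha^\star(p)$ be the supremum of the ratios achieved by polynomial-time policies on $p$-bounded diminishing instances with unit costs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,*
$$1-e^{1-e}-O(p^{1/3})\le\alpha^\star(p)\le1-e^{1-e}.$$

## 6 Conclusion

We determined how much of the benefit of feedback can be secured efficiently in budget allocation with small influence probabilities and diminishing returns. A fixed allocation can guarantee about 63% of the adaptive optimum, and the adaptive greedy policy guarantees no more. Discounting customers by their unsuccessful exposures raises the guarantee to $1-e^{1-e}$, about 82%, and any further constant improvement is NP-hard.

Two cases remain open. Our upper and lower bounds meet as $p\to0$, but we have not determined the threshold for a fixed $p\in(0,1)$. Our policies also do not cover non-uniform costs when a single slot can take a large part of the budget.
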